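\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Limits of Black-Box Sampling]{Limits of Black-Box Sampling for\\ Risk-Averse Elliptic Optimal Control}
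\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the bound $C(\theta)\eps^{-2}$ for multilevel stochastic gradient descent under the entropic risk can be improved by methods that see the random coefficient only through independent realizations. The log-coefficient is a series in uniform variables whose unknown, not necessarily orthogonal, modes are $O(j^{-s})$ with $s>1$. For a three-dimensional test problem, the best constant in the sample count is $\exp(\Theta(\theta^{1/s}))$ as the risk-aversion parameter $\theta$ grows. The best mean square error from $N$ realizations that holds uniformly in $\theta$ is of order $(\log N)^{-(s-1/s)}$, whereas sample average approximation does not beat $(\log N)^{-(s-1)}$. The upper bounds hold for general problem data, and the lower bounds allow unlimited computing time.
\end{abstract}

\maketitle

\section{Introduction}

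A control for a partial differential equation (PDE) with an uncertain coefficient should often perform well in unfavorable scenarios, and not only on average; see \cite{HK} for a survey. The entropic risk measure expresses this preference through one parameter $\theta$, which moves the objective from the mean towards the worst case. As $\theta$ grows, the optimal control is decided by scenarios that a random sample rarely contains.

Baumgarten, Guth, Schneiderhan and Vanzan \cite{BGSV} treat this problem with multilevel stochastic gradient descent (MLSGD), building on \cite{BS,Giles}. When the level variances decay fast enough, an idealized version of their method reaches root mean square error $\eps$ at cost $C(\theta)\eps^{-2}$. Their proof gives a constant exponential in $\theta$, and such a factor also enters the quasi-Monte Carlo analysis in \cite{GKKSS}. Batch sizes that grow with $\theta$ are reported in \cite{BGSV,BKSSW}. MLSGD uses the random coefficient as a black box, in the sense that it needs nothing but independent realizations. We ask how much of the dependence on $\theta$ is unavoidable for methods of this kind.

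Existing results do not settle this question. The sample sizes found in \cite{APSS,CD} for importance sampling, and the bias studied in \cite{SDG} for the empirical entropic risk, concern particular estimators. Exponential lower bounds for all methods are known in reinforcement learning \cite{EV}, where the probability of a rare outcome can be changed at will. The series expansions used for random PDEs \cite{CDV} do not allow this, because every mode affects typical realizations as well as extreme ones. A method can therefore learn about scenarios that it has never seen.

We consider log-coefficients $\psi_0+\sum_j\xi_j\psi_j$ with independent uniform $\xi_j$ and unknown modes satisfying $\|\psi_j\|_\infty\le\kappa j^{-s}$, $s>1$. Our upper bounds hold for general data. Our lower bounds are proved for a test problem on the unit cube with the target state of \cite{BGSV} and a segment of admissible controls. They use linearly dependent modes, and they do not apply to methods that are given the expansion. We obtain three results.

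First, the best constant in a sample bound $C(\theta)\eps^{-2}$ is $\exp(\Theta(\theta^{1/s}))$, and no other power of $\eps$ permits a smaller order in the exponent (Theorems~\ref{thm:mlsgd} and~\ref{thm:low1}, Corollary~\ref{cor:constant}). Under uniform finite element (FE) error bounds, MLSGD attains this order even in computational work, if its coarsest mesh and its batch sizes are chosen in accordance with $\theta$.

Second, the best mean square error (MSE) of the control that $N$ realizations can guarantee for all $\theta$ is of order
\[
(\log N)^{-(s-1/s)}
\]
(Theorems~\ref{thm:uniform} and~\ref{thm:low2}). It is attained by a minimum distance method, whose computing time we do not bound.

Third, sample average approximation has worst-case MSE at least $c(\log N)^{-(s-1)}$ for large $\theta$ (Proposition~\ref{prop:saa}). Minimizing the empirical risk is thus suboptimal for every $s>1$, and extrapolation beyond the observed scenarios is strictly better.

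The lower bounds use moment matching, as in the estimation of nonsmooth functionals \cite{LNS,CL}. The closest precedents are the exponential lower bounds for identifying the summands of a sum of independent variables \cite{ABGRV,DKS}, and we borrow the use of Chebyshev nodes from \cite[App.~A]{DKS}. To reach the exponent $s-1/s$ we need a different construction, which spreads the modes over many scales. The matching upper bound continues a zero-free Laplace transform analytically, an idea familiar from Lee--Yang theory \cite{Barvinok,MS}. We combine it with a recovery of the large modes in order to treat the nonlinear dependence of the PDE on its coefficient.

Section~\ref{sec:setting} describes the problem and the class of methods. Section~\ref{sec:upper} contains the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:outlook} lists what remains open.

\section{Risk-Averse Optimal Control from Samples}\label{sec:setting}

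Let $\cD$ be a bounded Lipschitz domain and write $\|\cdot\|$ for the norm of $L^2(\cD)$. Fix $g\in L^2(\cD)$, $\lambda>0$ and a nonempty, closed, convex, bounded set $\Uad\subset L^2(\cD)$. For a control $u$ and a log-coefficient $\phi\in L^\infty(\cD)$, the state and the adjoint $y,q\in H^1_0(\cD)$ solve
\[
-\nabla\cdot(e^{\phi}\nabla y)=u,\qquad -\nabla\cdot(e^{\phi}\nabla q)=y-g .
\]
The misfit $\Phi(u,\phi)\coloneqq\frac12\|y-g\|^2$ is a convex quadratic in $u$ with gradient $q$. As a function of $\phi$ it is composed of the exponential on $L^\infty$, the inversion of a coercive operator and a quadratic functional. Hence, uniformly for $u\in\Uad$ and for $\phi,\chi$ in a fixed bounded subset of $L^\infty$,
\begin{equation}\label{eq:taylor}
|\Phi(u,\phi+\chi)-\Phi(u,\phi)-\langle w_\phi,\chi\rangle|\le C\|\chi\|_\infty^2,
\qquad \|w_\phi\|_{L^1}\le C,
\end{equation}
where $w_\phi=-e^\phi\nabla y\cdot\nabla q$ and $\langle w,\chi\rangle=\int_\cD w\chi$. In particular, $\Phi$ is Lipschitz in $\phi$ on bounded sets.

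Fix $s>1$ and $\kappa>0$. A \emph{model} is an element of
\[
\cA\coloneqq\bigl\{\psi=(\psi_j)_{j\ge0}:\ \|\psi_0\|_\infty\le\kappa,\ \ \|\psi_j\|_\infty\le\kappa j^{-s}\text{ for }j\ge1\bigr\}.
\]
It defines the random field
\[
\phi_\psi\coloneqq\psi_0+\sum_{j\ge1}\xi_j\psi_j,\qquad \xi_j\sim\mathcal U([-1,1])\ \text{independent},
\]
whose law we call $\mu_\psi$. Unless stated otherwise, the positive constants $c,C$ and the meaning of ``large'' and ``small'' depend only on $s,\kappa,\cD,g,\lambda,\Uad$.

\subsection{Entropic risk measure}

For $0<\theta<\infty$ let $\cR_\theta(Z)\coloneqq\theta^{-1}\log\EE[e^{\theta Z}]$, and let $\cR_\infty(Z)\coloneqq\esssup Z$. Each $\cR_\theta$ is $1$-Lipschitz in the supremum norm. We seek the minimizer $u^\star_{\theta,\psi}$ over $\Uad$ of
\[
\cJ_{\theta,\psi}(u)\coloneqq\cR_\theta(\Phi(u,\phi_\psi))+\frac\lambda2\|u\|^2 .
\]
With $Y\coloneqq e^{\theta\Phi}$ and $X\coloneqq Yq$, the gradient is $\EE[X]/\EE[Y]+\lambda u$. The Hessian is the sum of $\lambda I$, the $Y$-weighted mean of $\nabla_u^2\Phi$, and $\theta$ times the $Y$-weighted covariance of $q$. Therefore
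\begin{equation}\label{eq:hessian}
\lambda I\le\nabla^2\cJ_{\theta,\psi}\le C\theta I\quad\text{on }\Uad,\qquad 1\le\theta<\infty .
\end{equation}
We also use that the minimizers $u,\tilde u$ of two $\lambda$-strongly convex functionals on $\Uad$ satisfy
\begin{equation}\label{eq:convex}
\lambda\|u-\tilde u\|^2\le2\sup_{\Uad}|\cJ-\tilde\cJ|,
\end{equation}
and that for $x,t>0$
\begin{equation}\label{eq:elementary}
\frac{1-e^{-x}}{x}\ge\frac1{1+x},\qquad
\sum_{j\ge1}\log(1+tj^{-s})\le\int_0^\infty\log(1+tr^{-s})\,\mathrm dr=Ct^{1/s}.
\end{equation}

\begin{lemma}\label{lem:worst}
For all $\psi\in\cA$ and $\theta>0$, we have $0\le\cJ_{\infty,\psi}-\cJ_{\theta,\psi}\le C\theta^{1/s-1}$ on $\Uad$.
\end{lemma}

\begin{proof}
Fix $u$. The misfit is continuous on $[-1,1]^{\mathbb N}$, so its essential supremum $\Phi^*$ is its maximum, attained at some $\xi^*$. By \eqref{eq:taylor}, $\Phi\ge\Phi^*-C\sum_jj^{-s}|\xi_j-\xi_j^*|$. For $a>0$ we have $\EE[e^{-a|\xi_j-\xi_j^*|}]\ge(1-e^{-2a})/(2a)$. Independence and \eqref{eq:elementary} give $\EE[e^{\theta\Phi}]\ge\exp(\theta\Phi^*-C\theta^{1/s})$.
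\end{proof}

\subsection{Sampling methods}

A \emph{sampling method} knows $\theta$, the tolerance and all data except $\psi$. It observes independent realizations of $\phi_\psi$ one at a time, stops at a stopping time, and returns a control $\hat u$. Its decisions are arbitrary measurable functions of the observations and of independent random numbers. The \emph{sample complexity} $\cN(\eps,\theta)$ is the infimum of all $N$ for which some sampling method satisfies, for every $\psi\in\cA$,
\[
\EE[\text{number of realizations}]\le N
\qquad\text{and}\qquad
\EE\bigl[\|\hat u-u^\star_{\theta,\psi}\|^2\bigr]\le\eps^2 .
\]

The MLSGD method of \cite{BGSV} is an example, also with adaptive levels, batches and step sizes. Let $X_\ell,Y_\ell$ be the FE approximations of $X,Y$ with mesh width $h_\ell$, and set $X_0=0$, $Y_0=0$. With $M_\ell$ fresh realizations on level $\ell$, the method forms
\[
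\hat X=\sum_{\ell=1}^L\frac1{M_\ell}\sum_{i=1}^{M_\ell}(X_\ell-X_{\ell-1})^{(i,\ell)}
\]
and likewise $\hat Y$, and iterates
\begin{equation}\label{eq:mlsgd}
u_{k+1}=\Pi_{\Uad}\bigl(u_k-\tau\nabla\cJ^{\mathrm{ML}}(u_k)\bigr),\qquad
\nabla\cJ^{\mathrm{ML}}(u)=\frac{\hat X}{\max\{1,\hat Y\}}+\lambda u .
\end{equation}

\section{Convergence analysis}\label{sec:upper}

\subsection{The constant of MLSGD}

We first show that the constant of \eqref{eq:mlsgd} can be made subexponential. The scale $\theta^{1/s}$ is the analogue of the small-noise scaling of importance weights found for Gaussian models in \cite{APSS}. As in \cite{BGSV}, work means the cost of the PDE solves.

\begin{theorem}\label{thm:mlsgd}
For $1\le\theta<\infty$ and $0<\eps\le1$,
\begin{equation}\label{eq:up1}
\cN(\eps,\theta)\le\exp(C\theta^{1/s})\,\eps^{-2}.
\end{equation}
Suppose in addition that, for all realizations and all $u\in\Uad$, FE solutions with $\|y-y_h\|+\|q-q_h\|\le C_0h^\alpha$ cost at most $C_0h^{-\gamma}$, where $0<\gamma<2\alpha$. Then \eqref{eq:mlsgd}, with $h_\ell\asymp\theta^{-1/\alpha}2^{-\ell}$ and suitable deterministic parameters, reaches MSE $\eps^2$ with work bounded as in \eqref{eq:up1}. Here $C$ also depends on $C_0,\alpha,\gamma$.
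\end{theorem}

\begin{proof}
It suffices to prove the second claim. A sampling method may solve the PDEs exactly, and the same count then bounds its number of realizations.

Fix $u$ and let $Y^*=e^{\theta\Phi^*}$. Lemma~\ref{lem:worst} gives $Y^*/\EE[Y]\le K\coloneqq\exp(C\theta^{1/s})$. Since $\theta h_\ell^\alpha\le C2^{-\alpha\ell}$,
\[
\|X-X_\ell\|+|Y-Y_\ell|\le CY^*2^{-\alpha\ell},\qquad\ell\ge0 .
\]
Given $M\ge2$, let $L$ be minimal with $2^{2\alpha L}\ge M$, and let $M_\ell=\lceil M2^{-(\alpha+\gamma/2)\ell}\rceil$. The work is at most $C\theta^{\gamma/\alpha}M$, and $\sum_\ell2^{-2\alpha\ell}/M_\ell\le C/M$. Thus $\hat X$ and $\hat Y$ have MSE at most $C(Y^*)^2/M$.

If $M\ge CK^2$, the bias of $\hat Y$ is at most $\EE[Y]/4$. Hoeffding's inequality then bounds the probability of $\{\hat Y<\EE[Y]/2\}$ by $\exp(-cM/K^2)$. On this event the gradient error is at most $CY^*\le e^{C\theta}$. Off this event, since $\EE[Y]\ge1$, it is at most
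\[
\frac2{\EE[Y]}\bigl(\|\hat X-\EE[X]\|+C|\hat Y-\EE[Y]|\bigr).
\]
The gradient MSE is therefore at most $CK^2/M+\exp(C\theta-cM/K^2)$. For $\delta\le1$ this is at most $\delta^2$ when $M=C'\theta K^2\delta^{-2}$ with $C'$ large.

Choose $\tau=1/(C\theta)$ with $C$ from \eqref{eq:hessian}. The exact projected gradient step contracts by the factor $1-\tau\lambda$. In step $k$ use the accuracy $\delta_k=\min\{1,\lambda/2\}r^k$, where $r=1-\tau\lambda/2$. The root mean square errors of the iterates satisfy $e_{k+1}\le(1-\tau\lambda)e_k+\tau\delta_k$. By induction, $e_k\le\max\{1,\operatorname{diam}\Uad\}\,r^k$. Stop as soon as this bound is at most $\eps$. Then $\sum_k\delta_k^{-2}\le C\theta\eps^{-2}$, and the total work is at most $C\theta^{2+\gamma/\alpha}K^2\eps^{-2}$.
\end{proof}

\subsection{A rate that is uniform in the risk aversion}

Let $W_1$ be the Wasserstein distance on $\RR$. For laws $\mu,\tilde\mu$ of bounded fields $\phi,\tilde\phi$, set
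\[
d(\mu,\tilde\mu)\coloneqq\sup_{\|w\|_{L^1}\le1}W_1\bigl(\langle w,\phi\rangle,\langle w,\tilde\phi\rangle\bigr).
\]
We shall compare the objectives of two models $\psi,\tilde\psi\in\cA$ with
\begin{equation}\label{eq:close}
d(\mu_\psi,\mu_{\tilde\psi})\le e^{-n},\qquad n\text{ large}.
\end{equation}
Comparing means gives $\|\psi_0-\tilde\psi_0\|_\infty\le e^{-n}$. For $\|w\|_{L^1}\le1$ write
\[
b_j=\langle w,\psi_j\rangle,\qquad S=\sum_{j\ge1}b_j\xi_j,\qquad
\Lambda(z)=\log\EE[e^{zS}]=\sum_{j\ge1}\Gamma(b_jz),
\]
with tildes for the second model. Then $W_1(S,\tilde S)\le2e^{-n}$. Here $\Gamma(z)=\log(\sinh z/z)$, and
\begin{equation}\label{eq:series}
\Gamma(z)=\sum_{p\ge1}\frac{(-1)^{p+1}\zeta(2p)}{p}\Bigl(\frac z\pi\Bigr)^{2p},\qquad|z|<\pi .
\end{equation}
Assumption \eqref{eq:close} controls $\Lambda(t)$ directly only for $t\lesssim n^s$. The next proof extends this range to $t\lesssim n^{s+1}$, which is the source of the exponent $s-1/s$.

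\begin{lemma}\label{lem:scalar}
Under \eqref{eq:close}, $|\Lambda(t)-\tilde\Lambda(t)|\le Ct\,n^{1/s-s}$ for all $t\ge0$ and all $\|w\|_{L^1}\le1$.
\end{lemma}

\begin{proof}
By symmetry we may assume $b_j,\tilde b_j\ge0$ and $\delta\coloneqq B-\tilde B\ge0$, where $B=\sum_jb_j$. For $\re z>0$ the Laplace transform has no zeros, and
\[
\Lambda(z)=Bz-\rho(z),\qquad\rho(z)\coloneqq-\sum_{j:\,b_j>0}\log\frac{1-e^{-2b_jz}}{2b_jz},
\]
with the branches that are real for $z>0$. Each fraction equals $\int_0^1e^{-2b_jzx}\,\mathrm dx$, so $\re\rho\ge0$. By \eqref{eq:elementary}, $\rho(t)\le Ct^{1/s}$ for $t>0$. Put $h\coloneqq\Lambda-\tilde\Lambda=\delta z-\rho+\tilde\rho$.

Let $z=t+iv$ with $|v|\le t$. Harnack's inequality gives $\re\rho(z)\le C\rho(t)$, so $|\EE[e^{zS}]|\ge\exp(Bt-Ct^{1/s})$. An optimal coupling gives $|\EE[e^{zS}]-\EE[e^{z\tilde S}]|\le2|z|e^{Bt-n}$. Hence
\[
|e^{-h(z)}-1|\le3t\exp(Ct^{1/s}-n).
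\]
Take $T=cn^s$ with $c$ small. Since $h$ is continuous and real on the positive axis, we obtain
\begin{equation}\label{eq:triangle}
|h(t+iv)|\le2te^{-n/2}\le e^{-n/4},\qquad|v|\le t\le T .
\end{equation}
This proves the claim for $t\le T$.

Next, let $H\coloneqq(1+\sqrt{\delta z}+\sqrt\rho+\sqrt{\tilde\rho})^2$ on the right half-plane. The four summands are holomorphic and have arguments in $[-\pi/4,\pi/4]$. Thus $|H|\ge\frac12(1+|h|)$, and $f\coloneqq h/(2H)$ satisfies $|f|\le\min\{1,|h|\}$. In the half-plane $\re z>T$, the segment $[T-iT,T+iT]$ has harmonic measure
\[
\frac2\pi\arctan\frac T{t-T}\ge\frac T{2t}
\]
at the point $t>T$. The two-constants theorem and \eqref{eq:triangle} give $|f(t)|\le e^{-nT/(8t)}$, and so
\begin{equation}\label{eq:continued}
|h(t)|\le(8\delta t+Ct^{1/s})\,e^{-nT/(8t)},\qquad t>T .
\end{equation}
At $t_0=nT/24$ we use $8e^{-3}<\frac12$ to get
\[
\delta t_0\le|h(t_0)|+\rho(t_0)\le\tfrac12\delta t_0+Ct_0^{1/s}.
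\]
Hence $\delta\le C(nT)^{1/s-1}\le Cn^{1/s-s}$. Insert this in \eqref{eq:continued} and note that $t^{1/s-1}e^{-nT/(8t)}\le C(nT)^{1/s-1}$ for all $t>0$.
\end{proof}

Lemma~\ref{lem:scalar} concerns linear functionals of the field. To linearize $\Phi$ we show that the large modes of the two models almost coincide. Set
\begin{equation}\label{eq:m}
m\coloneqq\lceil n^{(s+1)/(2s)}\rceil,\qquad\text{so that}\qquad m\log n=o(n),\quad m^{2-2s}\le n^{1/s-s}.
\end{equation}

\begin{lemma}\label{lem:match}
Under \eqref{eq:close}, there are sets $I,\tilde I\subset\{1,\dots,m\}$, a bijection $j\mapsto j'$ from $I$ to $\tilde I$, and signs $\sigma_j$ such that
\[
\sum_{j\in I}\|\psi_j-\sigma_j\tilde\psi_{j'}\|_\infty\le n^{-s},\qquad
\sum_{j\ge1,\,j\notin I}\|\psi_j\|_\infty+\sum_{j\ge1,\,j\notin\tilde I}\|\tilde\psi_j\|_\infty\le Cm^{1-s}.
\]
\end{lemma}

\begin{proof}
Let $r=\kappa m^{-s}$, $\delta=n^{-s-3}$ and $\eta=\delta n^{-5}$.

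\emph{Step 1: one projection.} Fix $w$ and let $E(z)=\prod_j(1-b_j^2z^2)$. On a small disc of fixed radius, both Laplace transforms are within $\frac12$ of $1$, so $|\Lambda-\tilde\Lambda|\le Ce^{-n}$ there. Cauchy's estimates and \eqref{eq:series} give
\[
\frac1p\Bigl|\sum_jb_j^{2p}-\sum_j\tilde b_j^{2p}\Bigr|\le C^pe^{-n},\qquad p\ge1 .
\]
Since $\log E(z)=-\sum_pp^{-1}z^{2p}\sum_jb_j^{2p}$, we have $|E-\tilde E|\le Ce^{-n}$ on a smaller disc of fixed radius. By \eqref{eq:elementary}, $|E|+|\tilde E|\le e^{o(n)}$ on the circle $|z|=n^{(3s+1)/4}$. As $1/r\asymp n^{(s+1)/2}$ and $(s+1)/2<(3s+1)/4$, the three-circles theorem gives $|E-\tilde E|\le e^{-cn}$ for $|z|\le1/r$.

Suppose that $2r\le|x|\le\kappa+1$ and that $|x\pm b_j|\ge\eta$ for all $j\le m$. For $j>m$ we have $|b_j/x|^2\le\frac14(m/j)^{2s}$. By \eqref{eq:m},
\begin{equation}\label{eq:rouche}
|E(1/x)|\ge\Bigl(\frac\eta{\kappa+1}\Bigr)^{2m}e^{-Cm}>|E(1/x)-\tilde E(1/x)| .
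\end{equation}

\emph{Step 2: isolating a cluster.} Consider the $4m$ labeled vectors $\pm\psi_j,\pm\tilde\psi_j$, $1\le j\le m$. Join two of them if their $L^\infty$ distance is at most $\delta$, and call the connected components clusters. A cluster has diameter at most $4m\delta=o(r)$. Call it large if it contains a vector $v_0$ with $\|v_0\|_\infty\ge12r$.

Fix a large cluster $K$. List the pairs $(v,v')$ with $v\in K$, $v'\notin K$ as $i=1,\dots,P$, where $P\le4m^2$. Choose unit vectors $w_0,w_i\in L^1$ with $\langle w_0,v_0\rangle\ge\frac34\|v_0\|_\infty$ and $\langle w_i,v-v'\rangle\ge\delta/2$ for the $i$-th pair. Let
\[
w=\frac12w_0+\frac1{8P}\sum_{i=1}^P\omega_iw_i,\qquad\omega_i\sim\mathcal U([-1,1])\ \text{independent}.
\]
Then $\|w\|_{L^1}\le1$ and $\langle w,v_0\rangle\ge3r$. For the $i$-th pair, conditioning on all variables except $\omega_i$ shows that $|\langle w,v-v'\rangle|<2\eta$ has probability at most $32P\eta/\delta$. Since $32P^2\eta/\delta<1$, we can fix $w$ such that this happens for no pair.

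\emph{Step 3: counting.} Let $O\subset\mathbb C$ be the union of the open discs of radius $\eta$ around the points $\langle w,v\rangle$, $v\in K$. Its closure lies in $2r\le|x|\le\kappa+1$, and \eqref{eq:rouche} holds on its boundary. By Rouch\'e's theorem, $E(1/x)$ and $\tilde E(1/x)$ have equally many zeros in $O$. Counted with multiplicity, these zeros are the projections of the members of $K$ from the respective model, since modes with $j>m$ project into $[-r,r]$. So $K$ contains equally many vectors from each model.

Large clusters come in disjoint pairs $K,-K$. Choose one from each pair and match its vectors. Every index is used at most once, and the total error is at most $4m^2\delta\le n^{-s}$. The unmatched modes of either model have total norm at most $12rm+\sum_{j>m}\kappa j^{-s}\le Cm^{1-s}$.
\end{proof}

\begin{proposition}\label{prop:stable}
Under \eqref{eq:close}, $|\cJ_{\theta,\psi}-\cJ_{\theta,\tilde\psi}|\le Cn^{1/s-s}$ on $\Uad$ for every $\theta\in(0,\infty]$.
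\end{proposition}

\begin{proof}
Write $\phi_\psi=\phi+\chi$, where $\phi=\psi_0+\sum_{j\in I}\xi_j\psi_j$. Permuting modes and changing their signs does not affect the law of a field. Up to an error of $2n^{-s}$ in $L^\infty$, the second field can therefore be realized as $\phi+\tilde\chi$, where $\tilde\chi$ collects its unmatched modes and is independent of $\phi$. By \eqref{eq:taylor}, Lemma~\ref{lem:match} and \eqref{eq:m}, the two misfits are within $Cn^{1/s-s}$ of
\[
\Phi(u,\phi)+\langle w_\phi,\chi\rangle\qquad\text{and}\qquad\Phi(u,\phi)+\langle w_\phi,\tilde\chi\rangle .
\]
Let $\theta<\infty$. Conditionally on $\phi$,
\[
\log\EE\bigl[e^{\theta\langle w_\phi,\chi\rangle}\mid\phi\bigr]
=\sum_{j\ge1}\Gamma(\theta\langle w_\phi,\psi_j\rangle)-\sum_{j\in I}\Gamma(\theta\langle w_\phi,\psi_j\rangle),
\]
and likewise for $\tilde\chi$. The full sums of the two models differ by at most $C\theta n^{1/s-s}$, by Lemma~\ref{lem:scalar}. The finite sums differ by at most $C\theta n^{-s}$, because $\Gamma$ is even and $1$-Lipschitz on $\RR$. Both bounds hold for every value of $\phi$. Exponentiate, multiply by $e^{\theta\Phi(u,\phi)}$ and integrate over $\phi$ to obtain the claim. The case $\theta=\infty$ follows by Lemma~\ref{lem:worst}.
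\end{proof}

Let $\hat\mu_N$ be the empirical law of $N$ realizations. The \emph{minimum distance method} chooses $\hat\psi\in\cA$ that minimizes $d(\mu_{\hat\psi},\hat\mu_N)$ and returns $u^\star_{\theta,\hat\psi}$.\footnote{The set $\cA$ is compact and metrizable in the product of the weak-$*$ topologies, and the criterion is jointly lower semicontinuous in the model and the observations. So a Borel minimizer exists \cite[Prop.~7.33]{BeSh}. The map $\psi\mapsto u^\star_{\theta,\psi}$ is continuous for the product of the $L^2$ topologies, which has the same Borel sets.} The fitted model does not depend on $\theta$.

\begin{theorem}\label{thm:uniform}
For all $N\ge2$, $\psi\in\cA$ and $\theta\in(0,\infty]$,
\[
\EE\bigl[\|u^\star_{\theta,\hat\psi}-u^\star_{\theta,\psi}\|^2\bigr]\le C(\log N)^{-(s-1/s)} .
\]
In particular, $\cN(\eps,\theta)\le\exp(C\eps^{-2s/(s^2-1)})$ for $0<\eps\le1$.
\end{theorem}

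\begin{proof}
Truncating all realizations after $J$ modes moves $\mu_\psi$ and $\hat\mu_N$ by at most $CJ^{1-s}$ in $d$. On a bounded interval, $W_1$ is at most a constant times the supremum distance of the distribution functions. The distance of the truncated laws is thus bounded by a constant times the largest difference between empirical and true probabilities of half-spaces for $(\xi_1,\dots,\xi_J)$. By the Vapnik--Chervonenkis inequality \cite[Chs.~3--4]{DL}, this difference has mean at most $C\sqrt{J\log N/N}$.

With $J=\lceil\sqrt N\rceil$ we get $\EE[d(\hat\mu_N,\mu_\psi)]\le CN^{-2c_1}$ for some $c_1>0$. Moreover, $d(\mu_{\hat\psi},\mu_\psi)\le2d(\hat\mu_N,\mu_\psi)$. By Markov's inequality, \eqref{eq:close} holds with $n=c_1\log N$ outside an event of probability $CN^{-c_1}$. For large $N$, apply Proposition~\ref{prop:stable} and \eqref{eq:convex}. The exceptional event and the remaining $N$ are covered by the boundedness of $\Uad$.
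\end{proof}

\section{Lower Bounds}\label{sec:lower}

Throughout this section we use the domain and the target from the experiments in \cite{BGSV},
\[
\cD=(0,1)^3,\qquad g(x)=\sin(2\pi x_1)\sin(2\pi x_2)\sin(2\pi x_3),
\]
and we choose
\begin{equation}\label{eq:test}
\kappa=4,\qquad\lambda=(12\pi^2)^{-2},\qquad\Uad=\{12\pi^2vg:\ 0\le v\le1\}.
\end{equation}
All constants now depend only on $s$. We identify $P\in\RR^2$ with the field that equals $P_1$ for $x_1<\frac12$ and $P_2$ for $x_1>\frac12$. Since $g$ vanishes on the interface and $-\Delta g=12\pi^2g$, the control $u=12\pi^2vg$ has the state $y=ve^{-P}g$. As $\|g\|^2=\frac18$,
\begin{equation}\label{eq:Q}
16\Bigl(\Phi(u,P)+\frac\lambda2\|u\|^2\Bigr)=Q_P(v)\coloneqq\frac12\sum_{i=1}^2(ve^{-P_i}-1)^2+v^2 .
\end{equation}

We rely on Le Cam's two-point argument, with $\mathsf H^2(\mu,\tilde\mu)=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\tilde\mu})^2$.

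\begin{lemma}\label{lem:lecam}
If $\psi,\tilde\psi\in\cA$ and $\|u^\star_{\theta,\psi}-u^\star_{\theta,\tilde\psi}\|\ge6\eps$, then $\cN(\eps,\theta)\ge1/(32\,\mathsf H^2(\mu_\psi,\mu_{\tilde\psi}))$.
\end{lemma}

\begin{proof}
Take a method with MSE at most $\eps^2$ and expected sample size at most $N$. Consider the event that it stops within $8N$ observations and that $\|\hat u-u^\star_{\theta,\psi}\|<3\eps$. Its probability is at least $1-\frac18-\frac19$ under $\psi$ and at most $\frac19$ under $\tilde\psi$. The laws of the first $\lfloor8N\rfloor$ observations thus have total variation distance at least $\frac12$. Since this distance is at most $\mathsf H$, and $\mathsf H^2$ is subadditive over products, $\frac14\le8N\,\mathsf H^2(\mu_\psi,\mu_{\tilde\psi})$.
\end{proof}

Both of our two-point constructions depend on a large integer $k$ and use
\[
\beta\coloneqq(8k)^{-s},\qquad S^\circ\coloneqq2\beta\sum_{j=1}^k\xi_j^\circ ,
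\]
where the $\xi_j^\circ$ are further independent uniform variables. The characteristic function of $S^\circ$ is $\sinc^k(2\beta\omega)$, with $\sinc x=\sin x/x$. Its modulus is at most $|2\beta\omega|^{-k}$, so adding $S^\circ$ hides all frequencies above $1/\beta$.

\subsection{Dependence on the risk-aversion parameter}

To obtain the factor $\eps^{-2}$ we need a whole curve of models that are hard to distinguish. For $k$ divisible by $4$ and $\sigma\in\RR$, let
\[
S_\sigma\coloneqq S^\circ+\beta\sum_{j=1}^kc_j(\sigma)\xi_j,\qquad c_j(\sigma)\coloneqq\cos\frac{\sigma+2\pi j}k .
\]

\begin{lemma}\label{lem:curve}
The laws of these variables satisfy $\mathsf H^2(S_\sigma,S_{\sigma'})\le Ck2^{-k}|\sigma-\sigma'|^2$. The function $D(t)\coloneqq\log\EE[e^{tS_\pi}]-\log\EE[e^{tS_0}]$ satisfies
\[
D'(t)\ge t^{-2}\exp(-Ck^{s+1}/t),\qquad t\ge1 .
\]
\end{lemma}

\begin{proof}
Let $f_\sigma(\omega)=\prod_j\sinc(\beta c_j(\sigma)\omega)$. For $|\beta\omega|\le1$, \eqref{eq:series} gives
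\begin{equation}\label{eq:logf}
-\log f_\sigma(\omega)=\sum_{p\ge1}\frac{\zeta(2p)}p\Bigl(\frac{\beta\omega}\pi\Bigr)^{2p}\sum_jc_j(\sigma)^{2p}.
\end{equation}
For $2p<k$ the inner sum does not depend on $\sigma$, because the $k$-point trapezoidal rule integrates $\cos^{2p}$ exactly. For $2p\ge k$ its first two derivatives are at most $4p^2$ in modulus. Hence $|\partial_\sigma^2f_\sigma|\le Ck\pi^{-k}\le C2^{-k}$.

For $|\beta\omega|>1$, differentiate $f_\sigma=\EE[\exp(i\beta\omega\sum_jc_j\xi_j)]$. Since $\sum_j|c_j'|\le1$ and $\sum_j|c_j''|\le1$, the first two derivatives are at most $2(\beta\omega)^2$ in modulus. By Fourier inversion, the density $p_\sigma$ of $S_\sigma$ satisfies
\[
|\partial_\sigma^2p_\sigma(x)|\le A\coloneqq C\beta^{-1}2^{-k}.
\]
Since $0\le p_{\sigma+r}\le p_\sigma+r\partial_\sigma p_\sigma+Ar^2/2$ for all real $r$, we obtain Glaeser's inequality $(\partial_\sigma p_\sigma)^2\le2Ap_\sigma$. Thus $\sigma\mapsto\sqrt{p_\sigma(x)}$ is Lipschitz with constant $\sqrt{A/2}$. All the densities vanish outside $[-3k\beta,3k\beta]$, and the first claim follows.

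The Chebyshev polynomial $T_k$ satisfies $\prod_j(x-c_j(\sigma))=2^{1-k}(T_k(x)-\cos\sigma)$. Since $4$ divides $k$, we have $T_k(ia)=\cosh(k\arsinh a)$. Put $a_r=\pi r/(\beta t)$. Euler's product $\sinh x/x=\prod_{r\ge1}(1+x^2/(\pi r)^2)$ gives
\[
D(t)=2\sum_{r\ge1}\log\frac{T_k(ia_r)+1}{T_k(ia_r)-1}=8\sum_{r\ge1}\artanh\bigl(e^{-k\arsinh a_r}\bigr).
\]
Every term increases with $t$. The first alone yields $tD'(t)\ge8ka_1(1+a_1^2)^{-1/2}e^{-ka_1}$. Now use $a_1\ge1/t$ and $ka_1=\pi8^sk^{s+1}/t$.
\end{proof}

\begin{theorem}\label{thm:low1}
For the test problem \eqref{eq:test}, all large $\theta<\infty$ and all $0<\eps\le\theta^{-4}$,
\[
\cN(\eps,\theta)\ge\eps^{-2}\exp\Bigl(c\min\Bigl\{\theta^{1/s},\ \bigl(\theta\log\tfrac1\eps\bigr)^{1/(s+1)}\Bigr\}\Bigr).
\]
The bound already holds for the models in $\cA$ that are constant in space.
\end{theorem}

\begin{proof}
Let $k\le\theta^{1/s}$ be a multiple of $4$, large enough that $|S_\sigma|\le0.1$. For a constant $|\psi_0|\le4$, the fields $\psi_0+S_\sigma$ come from models in $\cA$, since they have $2k$ modes of size at most $2\beta$. Put
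\[
F(x)=(e^{-x}-1)^2,\qquad\theta'=\theta/16,\qquad G_\sigma(x)=\cR_{\theta'}(F(x+S_\sigma)).
\]
By \eqref{eq:Q}, sixteen times the objective equals $G_\sigma(\psi_0-\log v)+v^2$ for $v>0$.

\emph{Step 1: separating the gradients.} On $[0.9,4.1]$ the function $F$ is strongly concave, with $0.03\le F'\le0.5$. Let $t_1=\theta'F'(3)$ and $t_2=\theta'F'(2)>t_1$. A change of variables gives
\[
\int_1^4e^{\theta'G_\sigma(x)-t_ix}\,\mathrm dx
=\EE\Bigl[e^{t_iS_\sigma}\int_{1+S_\sigma}^{4+S_\sigma}e^{\theta'F(z)-t_iz}\,\mathrm dz\Bigr].
\]
The inner integrand peaks at $z=3$ or $z=2$. By strong concavity, the inner integral equals the integral over $[1,4]$ up to a factor $1+O(e^{-c\theta})$. Divide the identity for $\sigma=\pi$ by that for $\sigma=0$. The mean value theorem for integrals gives $x^{(1)},x^{(2)}\in[1,4]$ with
\[
\theta'(G_\pi-G_0)(x^{(i)})=D(t_i)+O(e^{-c\theta}).
\]
By Lemma~\ref{lem:curve}, $D(t_2)-D(t_1)\ge c\theta^{-1}\exp(-Ck^{s+1}/\theta)$. This dominates the error terms because $k^{s+1}/\theta\le\theta^{1/s}$. Hence some $x_*\in[1,4]$ satisfies
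\[
|G_\pi'(x_*)-G_0'(x_*)|\ge c\theta^{-2}\exp(-Ck^{s+1}/\theta).
\]

\emph{Step 2: separating the controls.} As $G_0'(x_*)$ is a weighted mean of $F'$, the number $v_0\coloneqq(G_0'(x_*)/2)^{1/2}$ lies in $[0.12,0.5]$. Choose $\psi_0=x_*+\log v_0\in[-4,4]$. At $v_0$, the derivative of the scaled objective is $(G_0'(x_*)-G_\sigma'(x_*))/v_0$. In particular, $v_0$ is optimal for $\sigma=0$.

For every $\sigma$, the minimizer over $v\in\RR$ has the form $\bar m_1/(1+\bar m_2)$, where $\bar m_p$ is the $Y$-weighted mean of $e^{-p\phi}$. Since $\bar m_2\ge\bar m_1^2$, it lies in $(0,\frac12]$. Thus the constraint is inactive, and \eqref{eq:hessian} shows that the optimal controls $u_\sigma$ satisfy
\[
\|u_\pi-u_0\|\ge d_*\coloneqq c\theta^{-3}\exp(-C_1k^{s+1}/\theta).
\]

\emph{Step 3: choosing two models.} Let $k$ be the largest multiple of $4$ below $\eta$ times the minimum in the statement. Fix $\eta\in(0,1)$ so small that
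\[
C_1k^{s+1}/\theta\le\tfrac1{16}\min\{k,\log(1/\eps)\}.
\]
For large $\theta$ we then have $d_*\ge c\eps^{13/16}\ge6\eps$. Divide $[0,\pi]$ into $\lfloor d_*/(6\eps)\rfloor$ equal intervals. The endpoints $\sigma,\sigma'$ of one of them satisfy $\|u_\sigma-u_{\sigma'}\|\ge6\eps$ and $|\sigma-\sigma'|\le12\pi\eps/d_*$. Lemmas~\ref{lem:lecam} and~\ref{lem:curve} give
\[
\cN(\eps,\theta)\ge\frac{c\,2^kd_*^2}{k\eps^2}\ge\frac{c\,2^ke^{-k/8}}{k\theta^6\eps^2}\ge e^{k/2}\eps^{-2}.
\]
The last step uses $k\ge c\theta^{1/(s+1)}$ and $\log2-\frac18>\frac12$.
\end{proof}

\begin{corollary}\label{cor:constant}
For the test problem \eqref{eq:test}, large $\theta$ and $0<\eps\le\exp(-\theta^{1/s})$,
\[
\exp(c\theta^{1/s})\,\eps^{-2}\le\cN(\eps,\theta)\le\exp(C\theta^{1/s})\,\eps^{-2}.
\]
Moreover, fix $p>0$ and suppose that $\cN(\eps,\theta)\le A(\theta)\eps^{-p}$ for all $\eps\in(0,1]$. Then $A(\theta)\ge\exp(c_p\theta^{1/s})$ for $\theta\ge\theta_p$, where $c_p,\theta_p>0$ depend only on $p$ and $s$.
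\end{corollary}

\begin{proof}
The first claim combines Theorems~\ref{thm:mlsgd} and~\ref{thm:low1}. For the second, take $\eps=\exp(-\eta\theta^{1/s})$ with a fixed $\eta\in(0,1)$. For large $\theta$, Theorem~\ref{thm:low1} gives $\log A(\theta)\ge(c\eta^{1/(s+1)}-p\eta)\theta^{1/s}$. The bracket is positive for small $\eta$.
\end{proof}

\subsection{Uniformity in the risk-aversion parameter}

To match Theorem~\ref{thm:uniform} we need two sets of weights that obey the decay condition, have equal even power sums, and have sums as far apart as Lemma~\ref{lem:scalar} permits. We first allow fractional multiplicities. We then round them by the bang-bang argument of Markov's moment problem \cite{KN}.

\begin{lemma}\label{lem:moments}
For every $k\ge2$ there are nonincreasing sequences $(x_j)$ and $(\tilde x_j)$ in $(0,1]$, with at most $Ck^2$ terms each, such that $x_j,\tilde x_j\le(6k/j)^s$ and
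\[
\sum_jx_j^{2p}=\sum_j\tilde x_j^{2p}\quad(1\le p\le k),\qquad
\sum_jx_j-\sum_j\tilde x_j\ge\frac{k^{1/s}}{36}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: fractional multiplicities.} Consider the modulated Fej\'er kernel
\[
W(\vartheta)=-\cos(4k\vartheta)\frac{\sin^2k\vartheta}{k\sin^2\vartheta}
=-\sum_{|i|<k}\Bigl(1-\frac{|i|}k\Bigr)\cos\bigl(2(2k+i)\vartheta\bigr),
\]
and define $\nu(x)=k^{1+1/s}\int_{\arcsin x}^{\pi/2}W(\vartheta)\,\mathrm d\vartheta$ on $[0,1]$. For smooth $f$ with $f(0)=0$,
\[
\int_0^1\nu f'\,\mathrm dx=k^{1+1/s}\int_0^{\pi/2}f(\sin\vartheta)W(\vartheta)\,\mathrm d\vartheta .
\]
The function $\sin^{2p}\vartheta$ is a combination of $\cos2j\vartheta$ with $j\le p$, whereas $W$ contains only $k<j<3k$. Also, $\int_0^{\pi/2}\sin\vartheta\cos2j\vartheta\,\mathrm d\vartheta=-1/(4j^2-1)$, and the weights $1-|i|/k$ sum to $k$. Therefore
\begin{equation}\label{eq:nu}
\int_0^1\nu(x)x^{2p-1}\,\mathrm dx=0\quad(1\le p\le k),\qquad\int_0^1\nu(x)\,\mathrm dx\ge\frac{k^{1/s}}{36}.
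\end{equation}
The function $\nu$ has $2k+1$ intervals of strict monotonicity. Its variation on $[x,1]$ is at most
\begin{equation}\label{eq:variation}
k^{1+1/s}\min\Bigl\{\frac\pi2,\frac1{kx}\Bigr\}\le2kx^{-1/s}.
\end{equation}

\emph{Step 2: rounding.} The vectors $(\int\chi,\int\chi x,\int\chi x^3,\dots,\int\chi x^{2k-1})$ of all measurable $\chi\colon[0,1]\to[0,1]$ form a compact convex subset of $\RR^{k+1}$. Start at the vector of $\nu-\lfloor\nu\rfloor$ and increase the first coordinate as far as possible within this set. Let $\chi$ represent the boundary point so reached. A supporting hyperplane shows that $\chi$ maximizes $\int\chi\Pi$ for some nonzero polynomial $\Pi=a_0+\sum_{p=1}^ka_px^{2p-1}$. Thus $\chi$ is almost everywhere the indicator of $\{\Pi>0\}$. By Descartes' rule of signs, it has at most $k$ jumps in $(0,1)$.

The integer-valued step function $\bar\nu\coloneqq\lfloor\nu\rfloor+\chi$ again satisfies \eqref{eq:nu}. Take it right-continuous and set $\bar\nu=0$ on $[1,\infty)$. Since $\nu(1)=0$, its jump at $1$ has size at most one. On each interval of monotonicity, the number of integer values of $\nu$ exceeds its variation by at most one. By \eqref{eq:variation}, the number of unit jumps of $\bar\nu$ in $[x,1]$ is at most
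\[
2kx^{-1/s}+(2k+1)+k+1\le6kx^{-1/s},
\]
and their total number is at most $Ck^2$.

Let the $x_j$ be the positions of the downward unit jumps and the $\tilde x_j$ those of the upward ones, with multiplicity and in nonincreasing order. Then $j\le6kx_j^{-1/s}$, and likewise for $\tilde x_j$. Finally, $\sum_jf(x_j)-\sum_jf(\tilde x_j)=\int_0^1\bar\nu f'$ whenever $f(0)=0$. The remaining claims follow from \eqref{eq:nu} for $\bar\nu$.
\end{proof}

The next lemma turns a shift of size $\Delta$ in the edge of the support into a shift of size $\sqrt\Delta$ in the control. It lets two worst-case scenarios compete. Write $e_1=(1,0)$.

\begin{lemma}\label{lem:switch}
There is $c_0>0$ such that for every $\Delta\in(0,c_0]$ there are $\psi_0,\psi_1\in[-1,1]^2$ and $u^+,u^-\in\Uad$ with $\|u^+-u^-\|^2\ge c\Delta$ and the following property. If $R\ge-c_0$ is independent of $\xi_1$ and $\esssup R=\pm\Delta$, then the field
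\begin{equation}\label{eq:switch}
\psi_0+\xi_1\psi_1+Re_1
\end{equation}
has the optimal control $u^\pm$ for $\theta=\infty$.
\end{lemma}

\begin{proof}
With $m_p=\frac12(e^{-pP_1}+e^{-pP_2})$, we have
\[
Q_P(v)=(1+m_2)(v-\bar v(P))^2+\bar Q(P),\qquad\bar v=\frac{m_1}{1+m_2},\quad\bar Q=1-\frac{m_1^2}{1+m_2}.
\]
Both $P\mapsto(m_1,m_2)$ and $(m_1,m_2)\mapsto(\bar v,\bar Q)$ are local diffeomorphisms when $P_1\ne P_2$. Define $P^+$ by $e^{-P^+}=(\frac32,2)$, and obtain $P^\circ$ by exchanging its entries. Both points have $\bar v=v_0\coloneqq\frac{14}{33}$, leading coefficient $\frac{33}8$, and the same $\bar Q$. Let $\delta=\sqrt\Delta/20$. For small $\Delta$ there is $P^-=P^\circ+O(\delta)$ with
\[
\bar v(P^-)=v_0+\delta,\qquad\bar Q(P^-)=\bar Q(P^+).
\]
Set $\psi_0=\frac12(P^++P^-)$ and $\psi_1=\frac12(P^+-P^-)$.

The entries of $v_0e^{-P^+}$ are $\frac7{11}$ and $\frac{28}{33}$. For small $c_0$ and for $v$ in a fixed neighborhood of $v_0$, every realization $P$ of \eqref{eq:switch} therefore has $ve^{-P_i}\in(\frac12,1)$. In this range $Q_P(v)$ is convex in $P$ and increasing in $P_1$. With $r=\esssup R$, sixteen times the worst-case objective thus equals
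\[
\max\{Q_{P^++re_1}(v),\ Q_{P^-+re_1}(v)\}
\]
on that neighborhood.

We have $\partial_1\bar Q=z(1-z)$ with $z=\bar ve^{-P_1}$. This equals $\frac{252}{1089}$ at $P^+$ and $\frac{140}{1089}$ at $P^\circ$. Hence, for $r=\pm\Delta$,
\[
\bar Q(P^++re_1)-\bar Q(P^-+re_1)=\tfrac{112}{1089}\,r+O(\Delta^{3/2}).
\]
For small $\Delta$, the parabola belonging to $P^\pm$ has the higher minimum, by at least $\Delta/10$. The two vertices are $v_0+O(\Delta)$ and $v_0+\delta+O(\Delta)$, so they are at most $2\delta$ apart. The leading coefficients are below $5$, and $5(2\delta)^2=\Delta/20$. The parabola with the higher minimum therefore attains the maximum at its own vertex. This vertex minimizes the objective locally, and by convexity globally. The resulting controls $u^\pm$ are at least $c\delta$ apart.
\end{proof}

\begin{theorem}\label{thm:low2}
For the test problem \eqref{eq:test}, all small $\eps>0$ and all $\theta\in[C\eps^{-2s/(s-1)},\infty]$,
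\[
\cN(\eps,\theta)\ge\exp\bigl(c\,\eps^{-2s/(s^2-1)}\bigr).
\]
Consequently, for large $N$ and every $\theta\ge C(\log N)^{s+1}$, the minimax MSE over $\cA$ from $N$ realizations is of exact order $(\log N)^{-(s-1/s)}$.
\end{theorem}

\begin{proof}
Let $k=\lfloor\eta\eps^{-2s/(s^2-1)}\rfloor$ with a small constant $\eta$. Take the weights of Lemma~\ref{lem:moments} and fresh uniform variables $\xi_j'$, and put
\[
S=S^\circ+\beta\sum_jx_j\xi_j',\qquad\tilde S=S^\circ+\beta\sum_j\tilde x_j\xi_j' .
\]
Since $\sum_j\min\{1,(6k/j)^s\}\le Ck$, their essential suprema $B,\tilde B$ are at most $Ck\beta$, which tends to zero. Moreover,
\[
\Delta\coloneqq\tfrac12(B-\tilde B)\ge ck^{1/s-s}\ge c\eta^{1/s-s}\eps^2 .
\]
Use the field \eqref{eq:switch} once with $R=S-\frac12(B+\tilde B)$ and once with $R=\tilde S-\frac12(B+\tilde B)$.

Both fields come from models in $\cA$. Indeed, their means are bounded by $2$. Place the modes of $S^\circ$ at the indices $2,\dots,k+1$, and the mode with weight $\beta x_j$ or $\beta\tilde x_j$ at the index $k+1+j$. The decay condition holds because
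\[
2\beta\le(k+1)^{-s},\qquad\beta\min\{1,(6k/j)^s\}\le(k+1+j)^{-s}.
\]
For small $\eta$, Lemma~\ref{lem:switch} shows that the two worst-case controls are at least $8\eps$ apart. By Lemma~\ref{lem:worst} and \eqref{eq:convex}, each moves by at most $\eps$ when $\infty$ is replaced by $\theta\ge C\eps^{-2s/(s-1)}$.

It remains to compare the laws. For $|\beta\omega|\le1$, expand as in \eqref{eq:logf}. The terms with $p\le k$ cancel, so the characteristic functions of $S$ and $\tilde S$ differ by at most $Ck^2\pi^{-2k}$. For $|\beta\omega|>1$ they differ by at most $2|2\beta\omega|^{-k}$. By Fourier inversion, the densities $p,\tilde p$ differ by at most $C\beta^{-1}2^{-k}$. They are supported in an interval of length $Ck\beta$, so
\[
\mathsf H^2(S,\tilde S)\le\int|p-\tilde p|\le Ck2^{-k}.
\]
The two fields are the same function of $(\xi_1,S)$ and of $(\xi_1,\tilde S)$, so their laws obey the same bound. Lemma~\ref{lem:lecam} gives $\cN(\eps,\theta)\ge c2^k/k$, which proves the first claim.

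For the second, take $\eps^2=c'(\log N)^{-(s-1/s)}$ with $c'$ so small that $\cN(\eps,\theta)>N$. The matching upper bound is Theorem~\ref{thm:uniform}.
\end{proof}

Finally, let $u^{\mathrm{SAA}}_N$ be the sample average approximation. It minimizes the objective with $\mu_\psi$ replaced by $\hat\mu_N$, so its gradient is the ratio estimator with one fixed batch and exact solves.

\begin{proposition}\label{prop:saa}
For the test problem \eqref{eq:test} and every large $N$, there is $\psi\in\cA$ such that, for all $\theta\in[C(\log N)^s,\infty]$,
\[
\EE\bigl[\|u_N^{\mathrm{SAA}}-u^\star_{\theta,\psi}\|^2\bigr]\ge c(\log N)^{-(s-1)} .
\]
\end{proposition}

\begin{proof}
Fix a small $\eta>0$. Let $k=\lceil16\eta^{-2}\log N\rceil$ and $\Delta=k\beta/2$. Use \eqref{eq:switch} with $R=\beta\sum_{j=2}^{k+1}\xi_j-\Delta$. Since $\esssup R=\Delta$, the worst-case control is $u^+$.

By Hoeffding's inequality, $|R+\Delta|>\eta\Delta$ has probability at most $2N^{-2}$. With probability tending to one, all $N$ realizations therefore satisfy $|R+\Delta|\le\eta\Delta$. With probability tending to one, their values of $\xi_1$ are also $\eta\Delta$-dense in $[-1,1]$, because $1/\Delta$ is polylogarithmic in $N$. On both events together, the empirical worst-case objective is within $C\eta\Delta$ of the worst-case objective for $R\equiv-\Delta$, whose minimizer is $u^-$.

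The empirical entropic risk differs from the empirical maximum by at most $\theta^{-1}\log N$. For $\theta\ge C_\eta(\log N)^s$, this quantity and the bound of Lemma~\ref{lem:worst} are both at most $\eta\Delta$. By \eqref{eq:convex},
\[
\|u_N^{\mathrm{SAA}}-u^-\|+\|u^\star_{\theta,\psi}-u^+\|\le C\sqrt{\eta\Delta},
\]
with $C$ independent of $\eta$. For small $\eta$ this is at most half of $\|u^+-u^-\|\ge c\sqrt\Delta$. Since $\Delta\asymp(\log N)^{1-s}$, the claim follows.
\end{proof}

\section{Outlook and Conclusion}\label{sec:outlook}

For black-box sampling over the class $\cA$, the test problem exhibits two sharp limits. At high accuracy the sample complexity is $\exp(\Theta(\theta^{1/s}))\eps^{-2}$, and MLSGD reaches this order. No change of levels, batches or step sizes can lower it. Uniformly in $\theta$ the best MSE is of order $(\log N)^{-(s-1/s)}$, and minimizing the empirical risk does not reach it.

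Three questions remain. We do not know whether the exponent $(\theta\log(1/\eps))^{1/(s+1)}$ in Theorem~\ref{thm:low1} is sharp between these two regimes. Our hard models have many parallel modes, so the lower bounds say nothing about expansions known to be orthogonal, such as the one in the experiments of \cite{BGSV}. Lastly, a practical implementation of the minimum distance fit would be needed to turn its saving in samples into a saving in computing time.

\end{document}
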